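# History-independent extreme point sampling and the rigidity of Gaussian sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Shinde, Narayanan and Saunderson reduce the memory of the Frank-Wolfe algorithm by replacing each iterate with a random sample: a Gaussian vector for semidefinite programs, and a random extreme point in general. The law of the Gaussian sample is determined by the iterate, whereas the law of the extreme point also depends on the route taken to the iterate. We ask which other samplers are *history independent* in this sense. For positive semidefinite matrices, we prove that every history-independent rank-one sampler with conditionally unbiased updates is exactly Gaussian at all iterates of rank at least three. No symmetry, independence or continuity is assumed, and uniqueness fails for $2\times2$ matrices. For general compact convex sets, we prove that a history-independent extreme-point sampler with finite memory exists if and only if the set is a product of simplices. We also settle the question for every sparsity pattern of semidefinite matrices. Finally, we show that two stored vectors give exactly feasible, history-independent rank-one samples once conditional unbiasedness is dropped.

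## 1 Introduction

When the decision variable of a convex program is too large to store, it may still be possible to store a random object whose mean is that variable. Shinde, Narayanan and Saunderson [1] developed this idea for the Frank-Wolfe algorithm. Its iterates in a compact convex set $\mathcal S$ follow

$$x_{t+1}=(1-\gamma_t)x_t+\gamma_t h_t,\qquad h_t\in\operatorname{ext}(\mathcal S). \tag{1.1}$$

They give two ways to track (1.1). Suppose first that $\mathcal S$ is the set $\mathcal D_n$ of $n\times n$ positive semidefinite (PSD) matrices of trace one, so that $h_t=w_tw_t^T$. *Gaussian sampling* stores a vector $g_t$, updates it by

$$g_{t+1}=\sqrt{1-\gamma_t}\,g_t+\sqrt{\gamma_t}\,\zeta_tw_t,\qquad \zeta_t\sim\mathcal N(0,1), \tag{1.2}$$

and represents the iterate by $z_t=g_tg_t^T$. For general $\mathcal S$, *extreme-point sampling* uses

$$z_{t+1}=\begin{cases}z_t&\text{with probability }1-\gamma_t,\\ h_t&\text{with probability }\gamma_t.\end{cases} \tag{1.3}$$

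Both have mean $x_t$ for the same reason. They are *conditionally unbiased*:

$$\mathbb E[z_{t+1}\mid z_t]=(1-\gamma_t)z_t+\gamma_th_t. \tag{1.4}$$

Rule (1.3) is proposed in [1, Section 5] as an analogue of (1.2) beyond PSD matrices. However, (1.2) has a further property that (1.3) lacks: the law of its sample is a function of the iterate alone. In this paper we ask which feasible regions have a sampler with this property, and whether the Gaussian one is the only choice for PSD matrices.

### 1.1 Motivating Example: Two Routes to One Matrix

The matrix $I/n$ is reached by averaging $ww^T$ over any orthonormal basis. Rule (1.2) returns a sample of $\mathcal N(0,I/n)$ whichever basis is used. Rule (1.3) returns one of the basis directions, so two bases can give laws with disjoint supports.

**Definition 1.1.** A sampler is *history independent* if any two runs of (1.1) that end at the same iterate produce samples with the same law.

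This property allows a rounding scheme to be analysed separately from the solver. The Goemans-Williamson guarantee [3], for example, concerns the signs of the sampled vector, and their law is not determined by the covariance. The applications to MaxCut in [1], and to Max-$k$-Cut and correlation clustering in [2], all use the law $\mathcal N(0,X)$ itself.

For $n=2$, Gaussian sampling is not the only option. Form $(1-\gamma_t)z_t+\gamma_th_t$, keep its diagonal, and round its off-diagonal entry without bias to one of the values that make the matrix singular. At an iterate $X$, the sample has the diagonal of $X$. Its off-diagonal entry is $\pm\sqrt{X_{11}X_{22}}$ with mean $X_{12}$, which determines its law. This sampler is history independent and, unlike (1.2), it always returns a feasible point. We will see that nothing of this kind exists for $n\ge3$.

### 1.2 Our Contributions

**Uniqueness of Gaussian sampling.** Our main result is Theorem 3.1, stated informally here.

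**Theorem 1.1.** *Suppose a history-independent sampler on $\mathcal D_n$ returns PSD matrices of rank at most one and satisfies (1.4). Then at every iterate $X$ of rank at least three, its sample has the law of $gg^T$ with $g\sim\mathcal N(0,X)$.*

The sampler may use unlimited memory, and its law need not depend on $X$ in any regular way. The theorem explains why the samples of (1.2) violate the trace constraint: a sampler that satisfies (1.4) and returns extreme points of $\mathcal D_n$ cannot be even approximately history independent (Corollary 3.1).

**Classification of feasible regions.** A compact convex set has a history-independent extreme-point sampler with finitely many states if and only if it is a product of simplices (Theorem 4.1). The same classification holds for samplers that store only the current extreme point, on any set whose edges span its affine hull. For PSD matrices that are sparse with respect to a graph, an analogue of Gaussian sampling exists only if the graph is complete or has no edges (Proposition 4.1).

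**Feasible samples from two vectors.** If only the mean of the sample has to be correct, then $\mathcal O(n)$ working memory suffices for a history-independent random extreme point of $\mathcal D_n$ (Algorithm 1).

### 1.3 Related Work on Samples Determined by Their Mean

The closest work is [1, 2], which constructs samplers but does not study their uniqueness. Rule (1.3) is weighted reservoir sampling with a reservoir of size one [5]. The linear sketches of Yurtsever et al. [4] also depend only on the iterate, but they are used to reconstruct a low-rank approximation rather than an unbiased sample. We borrow the term *history independent* from data structures [6].

Classical characterizations of the Gaussian law assume independence, as in the Maxwell and Kac-Bernstein theorems, or continuity of paths, as in Lévy's theorem; see [7]. Kelker [8] characterizes it among spherical laws by a constant conditional variance, and we use that argument at the end of Appendix A. Here spherical symmetry has to be proved first.

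The families in our proof are increasing in the convex order. Such families are called peacocks [9], and Juillet [10] studies them over partially ordered index sets. The threshold at dimension three recalls Gleason's theorem [11], in which independence of the choice of basis also forces a unique answer. We do not use that theorem, and we know of no earlier form of Theorem 1.1.

Our classification passes through polynomial barycentric coordinates. Their failure on general polygons is the classical reason for Wachspress's rational coordinates [12]. Kaibel and Wolff [13] characterize products of simplices among $0/1$-polytopes by simplicity. Niazadeh, Paes Leme and Schneider [14] classify the polytopes that admit exact vertex sampling in a different model, where the mean is accessed through coin flips.

The law sampled in Section 5 is the real version of the Scrooge, or Gaussian adjusted projected, ensemble [15, 16]. Our contribution there is only the online update.

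### 1.4 Notations

The symbol $\preceq$ denotes the semidefinite order, and $T\oplus Y$ is the block-diagonal matrix with a scalar block $T$ and a matrix block $Y$. We write $\sim$ for equality in law and $\Rightarrow$ for convergence in law. The variables $\zeta,\zeta'$ are independent standard Gaussians. An *edge* of a convex set is a one-dimensional face.

### 1.5 Outline

Section 2 defines samplers and recalls the convex order. Section 3 proves the uniqueness of Gaussian sampling, with one limit argument deferred to Appendix A. Section 4 treats other feasible regions. Section 5 gives the two-vector sampler, and Section 6 discusses what remains open.

## 2 Preliminaries

### 2.1 Histories and Samplers

Let $\mathcal S$ be a compact convex set in a finite-dimensional space. A *history* is an extreme point $x_0$ followed by finitely many steps $(h_t,\gamma_t)$, with $h_t\in\operatorname{ext}(\mathcal S)$ and $0<\gamma_t<1$. Its iterates are given by (1.1). As in [1], the steps do not depend on the samples.

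Every point of $\mathcal S$ is a finite convex combination of extreme points, so it ends some history. For the same reason, every map

$$\tau(x)=cx+(1-c)y,\qquad 0<c<1,\quad y\in\mathcal S, \tag{2.1}$$

is a composition of steps.

**Definition 2.1.** A *sampler* reads a history one step at a time and returns integrable random points $z_t$ with $\mathbb Ez_t=x_t$. It is an *extreme-point sampler* if $z_t\in\operatorname{ext}(\mathcal S)$. For $\mathcal S\subseteq\mathcal D_n$, it is a *scaled sampler* if $z_t$ is a nonnegative multiple of an extreme point.

**Memory restrictions.** An extreme-point sampler is *memoryless* if $z_{t+1}$ is obtained from $z_t$ by a Markov kernel that depends only on $(h_t,\gamma_t)$. Such a sampler satisfies (1.4) automatically, because every extreme point can start a history.

A sampler is *finite-state* if its output is a function of an internal state in a fixed finite set, and its transition probabilities are Borel functions of $(h_t,\gamma_t)$.

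### 2.2 The Convex Order

For integrable random vectors, write $A\le_{\rm cx}B$ if $\mathbb E\phi(A)\le\mathbb E\phi(B)$ for every convex Lipschitz $\phi$. Strassen's theorem [17] states that this holds if and only if there is a coupling with $\mathbb E[B\mid A]=A$.

Write $A_k\to A$ if $\mathbb E\phi(A_k)\to\mathbb E\phi(A)$ for every convex Lipschitz $\phi$. The norm is such a function, and every smooth compactly supported function is a difference of two of them. So this is the same as convergence in law together with uniform integrability.

The convex order is therefore antisymmetric on laws, and it is preserved by these limits and by linear maps. A family that decreases in the convex order is uniformly integrable, as one sees from $\phi(x)=(\|x\|-K)_+$. It follows that such a family converges.

**Lemma 2.1.** *Suppose a conditionally unbiased sampler has sample $z$ at an iterate $x$, and sample $z'$ after further steps that compose to (2.1). Then $c(z-x)\le_{\rm cx}z'-\tau(x)$.*

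*Proof.* By (1.4) and Jensen's inequality, $(1-\gamma_t)(z_t-x_t)\le_{\rm cx}z_{t+1}-x_{t+1}$. The product of the factors $1-\gamma_t$ is $c$. ∎

## 3 Uniqueness of Gaussian Sampling

The main result of this section is the following.

**Theorem 3.1.** *Consider a conditionally unbiased, history-independent scaled sampler on $\mathcal D_n$. If $X\in\mathcal D_n$ has rank at least three, then the sample at $X$ has the law of $gg^T$ with $g\sim\mathcal N(0,X)$.*

The proof is given in Section 3.3. The idea is to build $T\oplus Y$, for large $T$, in two orders. If the large block is added first, it freezes the scale of the sample, and the other coordinates then evolve as a martingale. If it is added last, it cannot change the direction of those coordinates. History independence makes the two descriptions agree, and this forces the Gaussian law.

### 3.1 Consistent Families

**Definition 3.1.** A *consistent family* assigns to each $X\succeq0$ the law of a random PSD matrix $Z_X$, of rank at most one and with mean $X$, such that

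$$Z_{tX}\sim tZ_X\quad(t\ge0),\qquad\qquad Z_X-X\le_{\rm cx}Z_{X'}-X'\quad(X\preceq X'). \tag{3.1}$$

It is *right-continuous* if $Z_{X_k}\to Z_X$ whenever $X_k\to X$ and $X_k\succeq X$.

Both notions are invariant under a change of basis $X\mapsto AXA^T$.

**Lemma 3.1.** *The laws of a sampler as in Theorem 3.1 extend to a consistent family. Every consistent family agrees, on positive definite matrices, with a right-continuous consistent family.*

*Proof.* Define $Z_{tX}=tZ_X$ for $X\in\mathcal D_n$. Suppose $tX\preceq t'X'$, with $X,X'\in\mathcal D_n$ and $t'>0$. Taking traces gives $c=t/t'\le1$. If $c=0$, the inequality in (3.1) is Jensen's inequality. If $c=1$, then $X=X'$. Otherwise $X'=cX+(1-c)Y$ with $Y\in\mathcal D_n$, and we multiply the conclusion of Lemma 2.1 by $t'$.

For the second claim, write $\Xi_X=Z_X-X$. The variables $\Xi_{X+\delta I}$ decrease in the convex order as $\delta\downarrow0$. Let $\Xi_X^+$ be their limit. The rank bound, the mean and (3.1) pass to the limit, so $Z_X^+=X+\Xi_X^+$ is a consistent family.

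If $X\preceq X_k\to X$, then $\Xi_X^+\le_{\rm cx}\Xi^+_{X_k}\le_{\rm cx}\Xi_{X+\delta I}$ for each $\delta>0$ and all large $k$. This gives right-continuity. If $X\succ0$ and $\eta>0$, then $X+\delta I\preceq(1+\eta)X$ for small $\delta$. Hence $\Xi_X\le_{\rm cx}\Xi_X^+\le_{\rm cx}(1+\eta)\Xi_X$, and we let $\eta\downarrow0$. ∎

For the rest of this section we write $Z_X=zz^T$, with the first nonzero coordinate of $z$ positive, and call $z$ the *vector of $X$*. It lies in the range of $X$ almost surely.

**Lemma 3.2.** *In a consistent family, the vectors $z$ of $X$ and $z'$ of $X+ww^T$ have a coupling with $\mathbb E[z'z'^T\mid z]=zz^T+ww^T$. On the event that $z$ and $w$ are linearly independent, $z'=\alpha z+\beta w$, where*

$$\mathbb E[\alpha^2\mid z]=1,\qquad\mathbb E[\alpha\beta\mid z]=0,\qquad\mathbb E[\beta^2\mid z]=1. \tag{3.2}$$

*Proof.* Apply Strassen's theorem to (3.1). The component of $z'$ orthogonal to $\operatorname{span}(z,w)$ has conditional second moment zero, so it vanishes. Comparing coefficients gives (3.2). ∎

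### 3.2 Freezing One Direction

Call two square-integrable random vectors $y,y'$ *directionally equivalent* if $\mathbb Ef(y)=\mathbb Ef(y')$ for every continuous $f$ with $f(ty)=t^2f(y)$ for all $t\in\mathbb R$. This relation is preserved by linear maps.

It says that $y$ and $y'$ define the same measure $B\mapsto\mathbb E[\|y\|^2\mathbf 1\{\mathbb Ry\in B\}]$ on the space of lines. The identity therefore extends to Borel functions $f$ of the same homogeneity with $|f(y)|\le C\|y\|^2$.

For $v\ne0$, write $Z_{vv^T}=R_v^2\,vv^T$ with $R_v\ge0$, so that $\mathbb ER_v^2=1$. Call $v$ *regular* if $R_v>0$ almost surely. By (3.1), this depends only on the line through $v$.

**Lemma 3.3.** *Consider a right-continuous consistent family with $n\ge3$, and suppose that $e_1$ is regular. Let $Y\succeq0$ have order $n-1$, and let $g\sim\mathcal N(0,Y)$ be independent of $R_{e_1}$.*

*(a) Write the vector of $T\oplus Y$ as $(\sqrt T\,r,y)$. Then $(r,y)\Rightarrow(R_{e_1},g)$ as $T\to\infty$.*

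*(b) The vector of $0\oplus Y$ is directionally equivalent to $(0,g)$.*

*Proof.* See Appendix A. ∎

Part (b) identifies the direction of the sample. Combined with (a), it also identifies the length of the sample of a rank-one matrix.

**Lemma 3.4.** *In a right-continuous consistent family with $n\ge3$, we have $R_v\sim|\zeta|$ for every $v\neq0$.*

*Proof.* We first show that every $v$ is regular. Suppose that $v$ is not, and let $w$ be linearly independent of $v$. Apply Lemma 3.2 to $X=vv^T$. On the event $z=0$ we have $\mathbb E[z'z'^T\mid z]=ww^T$. Hence

$$\text{the vector of } vv^T+ww^T \text{ lies in } \mathbb Rw\setminus\{0\} \text{ with positive probability.} \tag{3.3}$$

As $(v,w)$ runs over the orthonormal bases of a plane, the matrix $vv^T+ww^T$ stays fixed. One law can give positive probability to only countably many disjoint sets. So every plane contains at most countably many lines that are not regular.

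Now let $X$ have rank two. Since $n\ge3$, there is a regular vector outside the range of $X$. Choose a basis in which this vector is $e_1$ and $X=0\oplus Y$. Lemma 3.3(b) gives

$$\text{the vector of any rank-two } X \text{ is directionally equivalent to } \mathcal N(0,X). \tag{3.4}$$

The latter gives no mass to any line. So (3.3) is impossible, and every $v$ is regular.

Next, change basis so that $v=e_1$, and take $Y=ww^T$ with $\|w\|=1$. By (3.4) applied to $T\oplus Y$, the pair $(r,w^Ty)$ is directionally equivalent to $(\zeta',\zeta)$ for every $T>0$. By Lemma 3.3(a), it converges in law to $(R_v,\zeta)$, with independent entries. Its expected squared norm is $2$, as is that of the limit, so the squared norms are uniformly integrable. Thus $(R_v,\zeta)$ is directionally equivalent to $(\zeta',\zeta)$.

For $\theta\in\mathbb R$, apply this to $f(s,t)=|s|^{i\theta}|t|^{2-i\theta}$, with $f=0$ when $st=0$:

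$$\mathbb ER_v^{i\theta}\cdot\mathbb E|\zeta|^{2-i\theta}=\mathbb E|\zeta'|^{i\theta}\cdot\mathbb E|\zeta|^{2-i\theta}.$$

The common factor is $2^{1-i\theta/2}\,\Gamma((3-i\theta)/2)/\sqrt\pi$, which is nonzero. Hence $\log R_v$ and $\log|\zeta'|$ have the same characteristic function. ∎

### 3.3 The Law of the Sample

*Proof of Theorem 3.1.* We show that every consistent family with $n\ge3$ is Gaussian at every $X\succ0$. The theorem then follows by restricting the family to matrices whose range lies in that of the given iterate. By Lemma 3.1, we may assume right-continuity.

Fix $X\succ0$ and a vector $a$ with $a^TXa=1$. Change basis so that $X=I$ and $a=e_2$. For $T\ge1$,

$$e_2e_2^T\preceq I\preceq T\oplus I_{n-1},$$

and all three matrices have $(2,2)$ entry equal to one. By Lemma 3.4 and (3.1),

$$\zeta^2\sim(Z_{e_2e_2^T})_{22}\le_{\rm cx}(Z_I)_{22}\le_{\rm cx}(Z_{T\oplus I_{n-1}})_{22}.$$

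The vector $e_1$ is regular by Lemma 3.4. So Lemma 3.3(a) shows that the last variable converges in law to $\zeta^2$. It is nonnegative with mean one, so it also converges in the sense of Section 2.2. Therefore $(Z_I)_{22}\sim\zeta^2$.

In the original basis, this says that the vector $z$ of $X$ satisfies $(a^Tz)^2\sim(a^TXa)\zeta^2$ for every $a$. Multiply $z$ by an independent uniform sign. Every linear functional of the resulting vector is a centred Gaussian with variance $a^TXa$, so that vector has law $\mathcal N(0,X)$. ∎

*Remark 3.1.* Some condition on the rank is needed even when $n\ge3$. A sampler may return $X$ itself while $X$ has rank one, draw a fresh Gaussian sample when the rank first increases, and follow (1.2) afterwards. This sampler satisfies the hypotheses of the theorem.

**Corollary 3.1.** *There is an absolute constant $\epsilon_0>0$ with the following property. For every $n\ge3$ and every conditionally unbiased extreme-point sampler on $\mathcal D_n$, there are two histories with the same final iterate whose sample laws are at 1-Wasserstein distance at least $\epsilon_0$ in the Frobenius norm.*

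*Proof.* If an iterate lies in a face, so does its sample. It therefore suffices to take $n=3$. Suppose that for each $k$ there is a sampler for which all these distances are at most $1/k$. Fix one history for each $X\in\mathcal D_3$, and let $Z_X^k$ be its sample. By Lemma 2.1,

$$\mathbb E\phi\big(c(Z_X^k-X)\big)\le\mathbb E\phi\big(Z^k_{\tau(X)}-\tau(X)\big)+1/k$$

for every map (2.1) and every convex 1-Lipschitz $\phi$.

Take limits of these laws along a nonprincipal ultrafilter. As in Lemma 3.1, the limits extend to a consistent family. Its sample at $I/3$ has trace one almost surely, but the preceding proof shows that it is Gaussian. This is a contradiction. ∎

## 4 History-Independent Extreme-Point Sampling

We now consider a general compact convex set $\mathcal S$. Working in its affine hull, we assume that it has nonempty interior in $\mathbb R^d$.

**Theorem 4.1.** *The following are equivalent.*

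*(a) $\mathcal S$ is affinely isomorphic to a Cartesian product of simplices.*

*(b) $\mathcal S$ has a finite-state, history-independent extreme-point sampler.*

*(c) The edge directions of $\mathcal S$ span $\mathbb R^d$, and $\mathcal S$ has a memoryless, history-independent extreme-point sampler.*

*When these hold, the sampler in (c) is unique. It applies (1.3) independently in each factor.*

The proof, in Section 4.2, shows that the probability of each vertex must be a polynomial in the iterate. We first determine when this is possible.

### 4.1 Polynomial Barycentric Coordinates

**Lemma 4.1.** *Let $\mathcal S\subset\mathbb R^d$ be a full-dimensional polytope. Suppose there are polynomials $p_v$, indexed by its vertices and nonnegative on $\mathcal S$, with $\sum_vp_v(x)=1$ and $\sum_vp_v(x)v=x$. Then $\mathcal S$ is affinely isomorphic to a product of simplices.*

*Proof.* If a facet does not contain $v$, then $p_v$ vanishes on that facet. It therefore vanishes on the facet's hyperplane, and is divisible by the affine form that defines it.

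Let $[v,v']$ be an edge. On this edge, $p_{v'}$ increases affinely from $0$ to $1$, so $\nabla p_{v'}(v)\neq0$. If two facets contained $v$ but not $v'$, then $p_{v'}$ would have two factors vanishing at $v$, and this gradient would be zero. Hence

$$\text{for each edge }[v,v'],\text{ exactly one facet contains }v\text{ but not }v'. \tag{4.1}$$

Each facet through $v$ misses some neighbour of $v$. By (4.1), that neighbour lies on all the other facets through $v$. The normals of the facets through $v$ are thus linearly independent. Choose affine coordinates in which $v=0$, these facets are given by $x_i\ge0$, and the neighbours of $v$ are $e_1,\dots,e_d$.

Any other facet is given by an inequality $a^Tx\le1$. Suppose $a_i\ne0$. The point $e_i/a_i$ is the unique common point of the hyperplanes $a^Tx=1$ and $x_j=0$ for $j\ne i$. Since $\sum_up_u=1$ identically, some $p_u$ is nonzero at this point. That vertex $u$ must lie on all $d$ of these facets, so $u=e_i/a_i$. The only nonzero vertex on the $i$-th axis is $e_i$. Thus $a_i=1$, and $a\in\{0,1\}^d$.

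By (4.1), exactly one of these other facets contains a given $e_i$. Their supports therefore partition $\{1,\dots,d\}$ into blocks $B$, and

$$\mathcal S=\Big\{x\ge0:\ \sum_{i\in B}x_i\le1\text{ for every block }B\Big\}.\qquad ∎$$

### 4.2 Classification of Feasible Regions

*Proof of Theorem 4.1.*

**(a) implies (b) and (c).** Apply (1.3) with an independent coin in each factor. The factors of the sample remain independent, and a law on the vertices of a simplex is determined by its mean. This sampler is history independent, memoryless and finite-state. The edge directions of any full-dimensional polytope span $\mathbb R^d$.

**(c) implies (a).** Let $\mu_x$ be the law of the sample at $x$, and let $[p,q]$ be an edge. At $x=(1-s)p+sq$, this law must be $(1-s)\delta_p+s\delta_q$. Now apply steps that compose to a map $\tau$ as in (2.1). Since the sampler is memoryless, it continues from the sample $p$ exactly as if the history had started at $p$, and likewise for $q$. Hence

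$$\mu_{(1-s)\tau(p)+s\tau(q)}=(1-s)\mu_{\tau(p)}+s\mu_{\tau(q)}.$$

Every interior point of $\mathcal S$ is the midpoint of such a segment $[\tau(p),\tau(q)]$, as we see by taking $c$ small. So $x\mapsto\mu_x$ is affine along every interior segment parallel to an edge.

Use $d$ independent edge directions as coordinate axes. On each box in the interior, $\mu_x$ is affine in each coordinate separately. Thus

$$\mu_x=\sum_{J\subseteq\{1,\dots,d\}}\Big(\prod_{j\in J}x_j\Big)m_J \tag{4.2}$$

for finite signed measures $m_J$. The formulas on overlapping open boxes agree, so one formula holds throughout the interior.

By continuity, the right side of (4.2) is a probability measure on $\mathcal S$ with mean $x$ for every $x\in\mathcal S$. At an extreme point it must be the Dirac mass. Distinct Dirac masses are linearly independent, so $\mathcal S$ has at most $2^d$ extreme points. Lemma 4.1 now applies.

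**Uniqueness.** In the coordinates of Lemma 4.1, the vectors $e_i$ are edge directions, and so are the vectors $e_i-e_j$ with $i,j$ in one block. A polynomial that is affine along all of them is affine in each block, and is therefore determined by its values at the vertices. So $\mu_x$ is the product law for interior $x$. The same argument applies in the relative interior of each face. Finally, the transition from $z$ under the step $(h,\gamma)$ must have law $\mu_{(1-\gamma)z+\gamma h}$.

**(b) implies (a).** Every extreme point occurs as an output, so $\mathcal S$ is a polytope. Use a triangulation to choose one history for each $x$ in a Borel way. Let $\pi_x$ be the law of the internal state after this history, and let $u_v(x)$ be the probability of the output $v$. These are bounded Borel functions of $x$.

Let $\mathcal U$ be the span of the functions $u_v$ and $u_v\circ\tau$, with $\tau$ as in (2.1). We may compute $u_v(\tau(x))$ by appending fixed steps to the chosen history of $x$. So every member of $\mathcal U$ is a linear functional of $\pi_x$, and $\mathcal U$ is finite-dimensional. In particular, it is closed under pointwise limits and under integration over a parameter. It is also closed under composition with the maps (2.1), since these form a semigroup.

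Let $\mathcal U_0$ consist of the members of $\mathcal U$ that extend smoothly to $\mathbb R^d$. If $\rho$ is a smooth probability density supported in the interior of $\mathcal S$, then

$$x\mapsto\int u_v\big(cx+(1-c)y\big)\rho(y)\,dy$$

belongs to $\mathcal U_0$, and converges to $u_v$ in $L^1(\mathcal S)$ as $c\uparrow1$. Since $\mathcal U_0$ is finite-dimensional, $u_v$ agrees almost everywhere with some $p_v\in\mathcal U_0$.

For $u\in\mathcal U_0$, differentiating $u(cx+(1-c)y)$ at $c=1$ shows that $(x-y)^T\nabla u\in\mathcal U_0$ for every $y\in\mathcal S$. Hence $\mathcal U_0$ is invariant under each $\partial_i$ and under $E=\sum_jx_j\partial_j$. These operators satisfy

$$\partial_i^kE-E\partial_i^k=k\,\partial_i^k.$$

The map $A\mapsto AE-EA$, acting on operators on $\mathcal U_0$, has finitely many eigenvalues. So $\partial_i^k=0$ on $\mathcal U_0$ for large $k$, and each $p_v$ is a polynomial. The hypotheses of Lemma 4.1 hold almost everywhere on $\mathcal S$, and hence everywhere by continuity. ∎

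*Remark 4.1.* The condition on edges cannot be dropped from (c). On a strictly convex body, fix a direction. Round $(1-\gamma_t)z_t+\gamma_th_t$ without bias to an endpoint of the chord through it in that direction. Then $z_t$ is always an endpoint of the chord through $x_t$, so its law is determined by its mean. The example in Section 1.1 is of this form.

### 4.3 Compressive Sensing and Sparse SDPs

The feasible region for nonnegative compressive sensing in [1] is a simplex, so (1.3) is history independent there. The $\ell_1$ ball in dimension at least three and the Birkhoff polytope of order at least three are not simple polytopes. By Theorem 4.1, no finite amount of memory gives a history-independent extreme-point sampler on either.

For a graph $G$ on $n$ vertices, let $\mathcal D_G$ consist of the matrices in $\mathcal D_n$ whose off-diagonal entries vanish outside the edges of $G$. For chordal $G$ this is, up to scaling, a face of the region studied in [1, Section 5.1]. Here even rescaling the sample does not help.

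**Proposition 4.1.** *The set $\mathcal D_G$ has a conditionally unbiased, history-independent scaled sampler if and only if $G$ is complete or has no edges.*

*Proof.* In these two cases, use (1.2) and (1.3) respectively. In every other case, we can label the vertices so that $\{1,2\}$ is an edge and $\{1,3\}$ is not.

Let $w,w'$ be an orthonormal basis of $\operatorname{span}(e_1,e_2)$ with nonzero first coordinates, and let $u\in\{w,w'\}$. A PSD matrix with range in $\operatorname{span}(e_3,u)$ and zero $(1,3)$ entry has the form $a\,e_3e_3^T+b\,uu^T$. It is a multiple of an extreme point of $\mathcal D_G$ only if $ab=0$.

Start at $e_3e_3^T$, and take the steps $(w'w'^T,1/2)$ and $(ww^T,1/3)$. After the first step, the sample is a positive multiple of $e_3e_3^T$ with positive probability. On this event, (1.4) forces the next sample to be a positive multiple of $ww^T$ with positive probability. The final iterate does not depend on $w$. So a single law gives positive probability to uncountably many disjoint rays, which is impossible. ∎

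## 5 Feasible Samples from Two Vectors

Corollary 3.1 applies to every sampler that stores only an extreme point of $\mathcal D_n$. We now avoid it by storing two vectors, $g$ and $s$. The vector $g$ is an ordinary Gaussian sample, and it is used to keep $s$ distributed as a size-biased Gaussian.

> **Algorithm 1: Update for the step $(ww^T,\gamma)$, where $\|w\|=1$**
>
> 1. Set $p\leftarrow s$ with probability $1-\gamma$, and $p\leftarrow g$ otherwise.
> 2. Draw $\eta\in\mathbb R$ with density $\dfrac{\|\sqrt{1-\gamma}\,p+\sqrt\gamma\,\eta w\|^2}{(1-\gamma)\|p\|^2+\gamma}$ relative to $\mathcal N(0,1)$.
> 3. Set $s\leftarrow\sqrt{1-\gamma}\,p+\sqrt\gamma\,\eta w$, and update $g$ by (1.2).
> 4. Return $ss^T/\|s\|^2$, represented by $s$.
>
> To start at $ww^T$, perform the same update with $\gamma=1$ and $s=g=0$.

**Proposition 5.1.** *Algorithm 1 is a history-independent extreme-point sampler on $\mathcal D_n$ with $\mathcal O(n)$ working memory.*

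*Proof.* We show by induction that at an iterate $X$, we have $g\sim\mathcal N(0,X)$, and $s$ has density $\|s\|^2$ relative to $\mathcal N(0,X)$. This holds after the initial update.

Under the induction hypothesis, $p$ has density $(1-\gamma)\|p\|^2+\gamma$ relative to $\mathcal N(0,X)$. This cancels the denominator in line 2. So $(p,\eta)$ has density $\|\sqrt{1-\gamma}\,p+\sqrt\gamma\,\eta w\|^2$ relative to $\mathcal N(0,X)\otimes\mathcal N(0,1)$. The new $s$ therefore has density $\|s\|^2$ relative to $\mathcal N(0,(1-\gamma)X+\gamma ww^T)$, as required.

The law of the output thus depends only on $X$, and $\mathbb E[ss^T/\|s\|^2]=\mathbb E[gg^T]=X$. ∎

*Remark 5.1.* Line 2 can be implemented by rejection with two trials on average. Its numerator is at most $2((1-\gamma)\|p\|^2+\gamma\eta^2)$, and the corresponding proposal is a mixture of a standard Gaussian and a randomly signed $\chi_3$ variable.

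## 6 Discussion

**Comparison with Shinde et al. [1].** Among conditionally unbiased rank-one samplers with $n\ge3$, the two rules of [1] lie on opposite sides of a necessary choice. Rule (1.3) keeps the sample feasible, while rule (1.2) makes its law a function of the iterate. No such sampler does both, and at iterates of rank at least three only the Gaussian law achieves the second. Table 1 summarizes our results.

| Feasible region | Class of samplers | History-independent members |
|---|---|---|
| $\mathcal D_n$, $n\ge3$ | scaled, conditionally unbiased | Gaussian at every rank $\ge3$ |
| $\mathcal D_n$, $n\ge3$ | extreme-point, conditionally unbiased | none, even approximately |
| $\mathcal D_n$ | extreme-point, $\mathcal O(n)$ memory | Algorithm 1 is one |
| $\mathcal D_G$ | scaled, conditionally unbiased | exist iff $G$ is complete or edgeless |
| polytope | extreme-point, finite-state | exist iff it is a product of simplices |
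| strictly convex body | extreme-point, memoryless | always exist |

*Table 1: Existence and uniqueness of history-independent samplers.*

**Other convex sets.** Theorem 4.1 and Remark 4.1 do not classify memoryless samplers on all sets whose edges fail to span. Products of simplices and strictly convex bodies have such samplers, obtained by treating the factors independently. We do not know whether there are other examples in which the sample has full-rank covariance at interior iterates.

**Samples of higher rank.** Uniqueness fails for samples of rank two, since independent Gaussian samples can be averaged with any fixed weights. It would be useful to know the least rank at which a conditionally unbiased, history-independent sample can have trace exactly one. Our proof also gives no explicit value for the constant in Corollary 3.1.

## A Proof of Lemma 3.3

*Proof.* Write $R=R_{e_1}$. For the vector $(\sqrt T\,r,y)$ of $T\oplus Y$, we have $r\ge0$, $\mathbb Er^2=1$ and $\mathbb Eyy^T=Y$. By homogeneity, $r^2\sim(Z_{1\oplus Y/T})_{11}$. Right-continuity therefore gives $r\Rightarrow R$ for every $Y$. Since $R>0$ almost surely, $\mathbb P(r=0)\to0$.

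Fix a sequence $T\to\infty$, and take all limits along a nonprincipal ultrafilter on it. This selects a subsequential limit for every tight sequence of laws, compatibly for all $Y$. Let $\lambda_Y$ be the limiting law of $(r,y)$. For (a), it suffices to identify $\lambda_Y$, because the sequence is arbitrary.

**Adding the large block last.** Let $f$ be continuous with $f(ty)=t^2f(y)$. Apply Lemma 3.2 to $0\oplus Y$ and the vector $\sqrt T\,e_1$. If $y\neq0$, then $y$ is multiplied by a scalar $\alpha$ with conditional second moment one. If $y=0$, it stays zero. Hence

$$\mathbb E_{T\oplus Y}f(y)=\mathbb E_{0\oplus Y}f(y)\qquad\text{for all }T>0. \tag{A.1}$$

**Adding the large block first.** Let $w\in\mathbb R^{n-1}$ be nonzero. Use Lemma 3.2 to couple the vector $z=(\sqrt T\,r,y)$ of $T\oplus Y$ with the vector $(\sqrt T\,r',y')$ of $T\oplus(Y+ww^T)$. On the event $r>0$,

$$r'=\alpha r,\qquad y'=\alpha y+\beta w,\qquad\alpha\ge0, \tag{A.2}$$

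and (3.2) holds. On the event $r=0$ we have $r'=0$, and there we set $\alpha=1$ and $\beta=0$.

Put $\Delta=\mathbb E[(\alpha-1)^2\mid z]=2-2\mathbb E[\alpha\mid z]$, so that $0\le\Delta\le2$. Both $r$ and $r'$ are bounded in $L^2$ and converge in law to $R$. Therefore

$$\mathbb E[r\Delta]=2(\mathbb Er-\mathbb Er')\to0.$$

For every $\delta>0$, we have $\mathbb E\Delta\le2\,\mathbb P(r\le\delta)+\mathbb E[r\Delta]/\delta$. Since $R>0$ almost surely, it follows that $\mathbb E\Delta\to0$. Thus $\alpha\to1$ in $L^2$. Moreover, (3.2) gives

$$|\mathbb E[\beta\mid z]|=|\mathbb E[(1-\alpha)\beta\mid z]|\le\sqrt\Delta.$$

Now pass to the limiting law of $(r,y,\beta)$. We obtain a triple $(R,y,\beta)$ with

$$(R,y)\sim\lambda_Y,\qquad(R,y+\beta w)\sim\lambda_{Y+ww^T},\qquad\mathbb E[\beta\mid R,y]=0,\qquad\mathbb E[\beta^2\mid R,y]\le1. \tag{A.3}$$

The last two relations follow by testing against bounded continuous functions of $(r,y)$. The first uses the uniform integrability of $\beta$, and the second uses Fatou's lemma.

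**The limit is elliptical.** Fix a unit vector $a\in\mathbb R^{n-1}$, a Borel function $\psi$ with values in $[0,1]$, and a convex 1-Lipschitz function $\phi$ on $\mathbb R$. Define

$$F(Y)=\mathbb E_{\lambda_Y}\big[\psi(R)\,\phi(a^Ty)\big].$$

By (A.3) and Jensen's inequality,

$$0\le F(Y+ww^T)-F(Y)\le|a^Tw|. \tag{A.4}$$

Suppose $a^TYa=a^TY'a$, and let $\delta>0$. Taking a Schur complement shows that, for large $M$,

$$Y\preceq Y'+\delta^2aa^T+M(I-aa^T).$$

The last term is a sum of matrices $ww^T$ with $a^Tw=0$. So (A.4) gives $F(Y)\le F(Y')+\delta$. Letting $\delta\downarrow0$ and exchanging $Y$ and $Y'$, we get $F(Y)=F(Y')$. These test functions determine a law. Hence, for each $a$, the law of $(R,a^Ty)$ under $\lambda_Y$ depends on $Y$ only through $a^TYa$.

Under $\lambda_{ww^T}$ we have $y=\xi_ww$ for a scalar $\xi_w$. If $w$ and $w'$ are linearly independent, choose $a$ with $a^Tw=a^Tw'=1$. This gives $(R,\xi_w)\sim(R,\xi_{w'})$. Since $n-1\ge2$, two parallel vectors can both be compared with a third. So all these pairs have one law, that of a pair $(R,\xi)$. Comparing a general $Y$ with a rank-one matrix now gives

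$$(R,a^Ty)\sim\big(R,\sqrt{a^TYa}\;\xi\big)\quad\text{under }\lambda_Y,\qquad\text{for all }a\text{ and }Y. \tag{A.5}$$

**No variance is lost.** We claim that $\mathbb E\xi^2\ge1$. Let $J$ be the orthogonal projector onto a plane in $\mathbb R^{n-1}$. The vector of $0\oplus J$ lies in this plane, and gives positive probability to at most countably many punctured lines. Choose an orthonormal basis $w,w'$ of the plane such that $\mathbb Rw\setminus\{0\}$ has probability zero. Put

$$f_L(y)=\min\{(w^Ty)^2,\;L(w'^Ty)^2\}.$$

By monotone convergence,

$$\lim_{L\to\infty}\mathbb E_{0\oplus J}f_L(y)=\mathbb E_{0\oplus J}(w^Ty)^2=1. \tag{A.6}$$

Use the coupling (A.2) with $Y=w'w'^T$, so that $Y+ww^T=J$. Here $y\in\mathbb Rw'$. On the event $r>0$, we therefore have $w^Ty'=\beta$ and $|w'^Ty'|=\alpha\|y\|$. For $K>0$, let $B$ be the event that $r=0$ or $\|y\|>K$. Then

$$f_L(y')\le(w^Ty')^2\,\mathbf 1_B+\min\{\beta^2,LK^2\}+LK^2|\alpha^2-1|.$$

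We bound the three expectations in turn.

- Since $\mathbb E[(w^Ty')^2\mid z]=1$, the first equals $\mathbb P(B)$, which is at most $K^{-2}+o(1)$.
- By (A.3) and (A.5), the limiting law of $\beta$ is that of $\xi$. So the limit of the second is at most $\mathbb E\xi^2$.
- The third tends to zero, because $\alpha\to1$ in $L^2$.

Together with (A.1), this gives $\mathbb E_{0\oplus J}f_L(y)\le K^{-2}+\mathbb E\xi^2$. Let $K\to\infty$ and then $L\to\infty$. The claim follows from (A.6).

**The limit is Gaussian.** Take the triple (A.3) for the same $Y=w'w'^T$ and $w$, and write $y=\xi'w'$. We have $\mathbb E\beta^2=\mathbb E\xi^2\ge1$. So the inequality in (A.3) is an equality: $\mathbb E[\beta^2\mid R,\xi']=1$.

For a bounded real Borel function $\psi$, let $k(s)=\mathbb E[\psi(R)e^{is\xi}]$. This function is twice continuously differentiable, and (A.5) gives

$$\mathbb E\big[\psi(R)e^{i(s\xi'+t\beta)}\big]=k\big(\sqrt{s^2+t^2}\big).$$

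Fix $s>0$ and differentiate twice in $t$ at $t=0$. The result is $-k(s)=k'(s)/s$. Hence $k(s)=\mathbb E[\psi(R)]\,e^{-s^2/2}$ for $s\ge0$. By (A.5) again,

$$\mathbb E_{\lambda_Y}\big[\psi(R)e^{ia^Ty}\big]=\mathbb E[\psi(R)]\,e^{-a^TYa/2}$$

for all $a$ and $Y$. This proves (a).

Finally, $\mathbb E_{T\oplus Y}\|y\|^2=\operatorname{Tr}(Y)=\mathbb E\|g\|^2$, so $\|y\|^2$ is uniformly integrable as $T\to\infty$. Letting $T\to\infty$ in (A.1) gives $\mathbb E_{0\oplus Y}f(y)=\mathbb Ef(g)$. This proves (b). ∎
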